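# TAN model averaging based on shared matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we lower the cost of Bayesian model averaging over Tree Augmented Naive Bayes (TAN) models. Cerquides and López de Màntaras showed that, with $n$ attributes, the average takes one determinant per observation and class. The methods known to us need $n^{\omega+o(1)}$ operations to evaluate that determinant, where $\omega$ is the matrix multiplication exponent, and $\Omega(n^2)$ to approximate it. We prove that the observations of a test set can share most of this work. For every $\eta>0$, once the test set reaches a size polynomial in $n$, the exact average takes $O(n^{2+\eta})$ expected arithmetic operations per observation. Relative accuracy $\varepsilon$ takes $\widetilde O(n^{1+\eta}\min\{n,\sqrt n/\varepsilon\})$ bit operations per observation, with only polylogarithmic dependence on the size of the learning dataset. For fixed $\varepsilon$ this is less than the time needed to write the matrix down. We also give two conditional lower bounds.

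**Keywords:** Bayesian network classifiers, tree augmented naive Bayes, decomposable distributions, Bayesian model averaging, rectangular matrix multiplication.

## 1. Introduction

*Tree Augmented Naive Bayes* (Friedman et al., 1997) adds to naive Bayes a dependence tree in the sense of (Chow and Liu, 1968). When the data leave that tree uncertain, Bayesian theory prescribes averaging over all trees.

Meila and Jaakkola (2000) introduced decomposable priors, under which averages over trees become determinants. Cerquides and López de Màntaras (2005) corrected those results and extended them to TANs. Their classifier, TBMATAN, averages exactly over structures and parameters in $O(n^3)$ operations per observation and class, against $O(n)$ for a single TAN. They also reported that the determinant becomes more ill-conditioned as the dataset grows.

Our contribution has two parts. First, we improve their theorem by computing the same exact probabilities, for a whole test set, at an almost quadratic cost per observation. Second, we compute these probabilities to any requested accuracy using short numbers, and at a subquadratic cost when the accuracy is moderate. No method that reads the matrix of each observation can be subquadratic, however fast it evaluates determinants.

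Section 2 fixes the notation and reviews earlier work. Section 3 shows how the matrices of many observations can be applied to vectors by means of one rectangular product. Section 4 states the main results, and section 5 turns them into two classifiers. Section 6 compares the bounds with earlier ones and gives the lower bounds. We conclude in section 7. The detailed proofs are in the appendix.

## 2. Decomposable distributions and Tree Augmented Naive Bayes

### 2.1. Formalization and notation

#### 2.1.1. *The classification problem*

There are $n\ge2$ attributes, indexed by $V=\{1,\dots,n\}$, and a class $C$. Each takes at most $r$ values. The learning dataset has $N$ observations. The *test set* has $M$ unclassified observations $x=(x_1,\dots,x_n)$, given together.

For symmetric nonnegative weights $w=(w_{u,v})$ we write
$$Z(w)=\sum_{E}\prod_{u,v\in E}w_{u,v},$$
where $E$ ranges over the spanning trees on $V$. The Laplacian $L(w)$ has off-diagonal entries $-w_{u,v}$ and zero row sums. Removing its last row and column gives $Q(w)$. By the matrix tree theorem, $Z(w)=\det Q(w)$.

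#### 2.1.2. *Decomposable distributions over TANs*

A decomposable distribution $P(\cdot\mid\xi)$ has two sets of hyperparameters.

- Symmetric weights $\beta_{u,v}\ge0$, with $Z(\beta)>0$, give the tree $E$ probability $\prod_{u,v\in E}\beta_{u,v}/Z(\beta)$.
- Positive counts $N'_{u,v,C}(i,j,c)$, with consistent marginals $N'_{u,C}(i,c)$, $N'_C(c)$ and $N'$, define independent Dirichlet distributions for the conditional probability tables.

We define
$$h^c_{u,v}(i,j)=\frac{N'_{u,v,C}(i,j,c)\,N'_C(c)}{N'_{u,C}(i,c)\,N'_{v,C}(j,c)},\qquad \kappa=\frac{N'}{\min N'_{u,v,C}(i,j,c)}.$$
Every value of $h$ lies in $[1/\kappa,\kappa]$.

#### 2.1.3. *Measures of cost*

Exact algorithms are measured in arithmetic operations, as TBMATAN was. Approximate algorithms are measured in bit operations on a random access machine, with the hyperparameters given in floating point. The notation $\widetilde O$ hides factors polynomial in $\log(nrM\kappa/(\varepsilon\delta))$ and in the bit length of the floating point exponents. Here $\varepsilon$ is the accuracy and $\delta$ the failure probability.

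We write $\omega(k)$ for the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^k\rceil$ matrix. We put $\omega=\omega(1)$ and
$$\varphi(k)=\omega(k)-k,$$
which is the exponent of the cost per column.

### 2.2. Averaging over TANs

The following is the result we improve. It is stated in sections 4.2, 4.3 and 5.1 of the cited paper, with a different normalization of $h$.

**THEOREM 1** (Cerquides and López de Màntaras, 2005). *The posterior of a decomposable distribution over TANs is decomposable. Under a decomposable distribution, the average over all structures and parameters is*
$$P(x,c\mid\xi)=\frac{N'_C(c)}{N'}\left(\prod_{u\in V}\frac{N'_{u,C}(x_u,c)}{N'_C(c)}\right)\frac{Z(w^{x})}{Z(\beta)},\qquad w^{x}_{u,v}=\beta_{u,v}\,h^c_{u,v}(x_u,x_v).\tag{1}$$
*It can be computed in $O(n^3)$ arithmetic operations.*

From now on the class $c$ is fixed, and all procedures are repeated for each class. Only the last quotient in equation 1 is expensive.

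Their default prior has $\beta_{u,v}=1$, all counts at least $1$, and total count $\lambda$. Its posterior has $\kappa\le N+\lambda$. Each posterior weight $\beta_{u,v}$ is a product of $N$ factors in $[(N+\lambda)^{-2},1]$, one for each observation. The weights may therefore differ by factors exponential in $N$, but the factors hidden by $\widetilde O$ are polylogarithmic in $N+\lambda$.

### 2.3. Known ways of evaluating the determinant

Fast elimination (Bunch and Hopcroft, 1974) replaces $n^3$ by $n^{\omega+o(1)}$. Elimination without subtractions (Grassmann et al., 1985; Fomin et al., 2016) avoids the loss of accuracy, but is cubic.

Durfee et al. (2017) approximate $Z(w)$ in time $\widetilde O(n^2/\varepsilon^2)$. For graphs with $m$ edges and polynomially bounded weights, Liu et al. (2025) obtain $\widetilde O(m^{3/2}/\varepsilon)$, and Li and Yang (2026) obtain $\widetilde O(m+n^{3/2}/\varepsilon)$. The graph in equation 1 is in general complete, so these methods cost $\Omega(n^2)$ per observation.

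## 3. Shared matrix products

### 3.1. Definition

Suppose that every row and every column index $a$ of a matrix is attached to an attribute $u(a)$. We call a family of matrices $K_x$ *selected* if there is one matrix $K$, independent of $x$, such that
$$K_x(a,b)=K\big((a,x_{u(a)}),\,(b,x_{u(b)})\big).$$
The weights $w^x$ of equation 1, with zero diagonal, are a selected family.

A *round of width $q$* multiplies $K_x$ by $q$ vectors, for every $x$ in the test set. The vectors may be different for different observations.

### 3.2. Calculating a round

**LEMMA 1.** *Let a selected family have at most $n'$ rows and columns, where $n'\ge n$. A round of width $q$ takes $O((rn'/n)^2)$ products and sums of matrices of sizes $n\times n$ and $n\times Mq$.*

*Proof.* Given $x$ and a vector $y$, define $\hat y(b,j)=y(b)$ if $j=x_{u(b)}$, and $\hat y(b,j)=0$ otherwise. Then $(K_xy)(a)=(K\hat y)(a,x_{u(a)})$. Put the $Mq$ vectors $\hat y$ side by side, and multiply by $K$ after cutting it into $n\times n$ blocks. □

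If $Mq\ge n^k$, the cost per vector is about $n^{\varphi(k)}$, and $\varphi(k)$ tends to $1$ (appendix A.1). A dense matrix can thus be applied at almost the price of a sparse one. Eisenbrand and Grandoni (2004) use rectangular products in a related way to search for cliques.

Elimination destroys the selected form. We therefore need determinant algorithms whose expensive steps are products with the original matrix. For the subquadratic bound, they must also build their preconditioners without reading that matrix.

## 4. Model averaging for a test set

### 4.1. Calculating exact probabilities

**THEOREM 2.** *Let $1\le s\le n$ and $\eta>0$. For every decomposable distribution and every test set, the $M$ probabilities $P(x,c\mid\xi)$ can be computed exactly by a randomized algorithm that never errs. In expectation it uses*

- *$O(r^2n/s)$ products of an $n\times n$ matrix by an $n\times Ms$ matrix, and*
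- *$O\big(Mn^2(r^2+s^{\omega-2+\eta})\big)$ other arithmetic operations.*

The proof is given in appendix B.

### 4.2. Calculating probabilities to a given accuracy

**THEOREM 3.** *Let $0<\varepsilon,\delta<1$ and $q=\min\{n,\lceil\sqrt n/\varepsilon\rceil\}$. For every decomposable distribution and every test set, a randomized algorithm returns all $M$ values $\log P(x,c\mid\xi)$ with additive error at most $\varepsilon$, with probability at least $1-\delta$. It uses*

- *$\widetilde O(r^2)$ products of an $n\times n$ matrix by an $n\times Mq$ matrix, both with integer entries of $\widetilde O(1)$ bits, and*
- *$\widetilde O\big(r^2(n^2+Mnq)\big)$ other bit operations.*

The proof is given in appendix C. All preprocessing of the hyperparameters is included. The ratios between the weights $\beta_{u,v}$ need not be polynomially bounded.

### 4.3. The cost per observation

**COROLLARY 4.** *Fix $r$, $\gamma>0$ and $\eta>0$, and let $M\ge n^\gamma$. Bayesian model averaging over TANs has the following costs per observation.*

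1. *Exact probabilities take $O(n^{e(\gamma)+\eta})$ expected arithmetic operations, where*
$$e(\gamma)=\min_{0\le\sigma\le1}\max\{2+\sigma(\omega-2),\ 1+\varphi(\gamma+\sigma)\}.$$
2. *Accuracy $\varepsilon$ takes $\widetilde O(n^{1+\varphi(\gamma+1)+\eta})$ bit operations.*
3. *Accuracy $\varepsilon$ also takes $\widetilde O(n^{1/2+\varphi(\gamma+1/2)+\eta}/\varepsilon)$ bit operations.*

*Leaving $\eta$ aside, the three exponents tend to $2$, $2$ and $3/2$ as $\gamma$ grows. Unless $\omega=2$, the first two are smaller than $\omega$ for every $\gamma>0$. The third is at most $\omega-1/2<2$ for every $\gamma\ge1/2$.*

The proof is given in appendix D.1.

## 5. TAN classifiers based on shared products

Both classifiers learn exactly as TBMATAN does. They differ from it only when classifying.

### 5.1. BATCHTAN: Exact averaging

The classification steps are:

1. Scale each matrix $Q(w^x)$ by a random diagonal matrix.
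2. Run a block Lanczos recurrence for all observations together, using one round for each step.
3. Obtain the determinants from the small matrices of the recurrence, and apply equation 1.

The predictions coincide with those of TBMATAN in exact arithmetic.

### 5.2. FASTBATCHTAN: Averaging with short numbers

The classification steps are:

1. Reduce the quotient in equation 1 to four determinants of matrices with small integer entries, keeping the selected form (appendix C.1).
2. Use rounds to find a sparse preconditioner for each matrix (appendix C.2).
3. Partition the indices into $\widetilde O(q)$ sets whose pivot blocks are almost diagonal.
4. Estimate the determinant of each pivot block from a few linear systems (appendices C.3 and C.4).

### 5.3. Comments

First, the class chosen by FASTBATCHTAN has averaged probability at least $e^{-2\varepsilon}$ times the largest one, whenever the estimates succeed. The earlier remedy for ill-conditioning, SSTBMATAN (Cerquides and López de Màntaras, 2005), alters the posterior and carries no such guarantee.

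Second, nothing is assumed about the test observations. In particular, they need not resemble each other.

Third, the gains are amortized and asymptotic, and they rely on fast rectangular multiplication. We make no claim about running times on small domains. Theorem 2 does not bound the length of its intermediate numbers, whereas Theorem 3 does.

## 6. Complexity comparison

### 6.1. Upper bounds

Table I uses $\omega\le2.38$, $\omega(2)\le3.26$ and $\omega(3)\le4.20$ (Le Gall and Urrutia, 2018), together with convexity. Any better bounds can be substituted, and the strict inequalities of Corollary 4 remain valid.

| Method | Exact | Error $n^{-O(1)}$ | Fixed error |
|---|---|---|---|
| TBMATAN | 3 | 3 | 3 |
| Methods of section 2.3 | 2.38 | 2.38 | 2 |
| This paper, $M=n^{1/2}$ | 2.35 | 2.32 | 1.88 |
| This paper, $M=n$ | 2.29 | 2.26 | 1.82 |
| This paper, $M=n^{5/2}$ | 2.20 | 2.20 | 1.70 |
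| This paper, $\gamma\to\infty$ | 2 | 2 | 1.5 |

*Table I.* Exponent of $n$ in the cost per observation. Earlier methods are not charged for the range of the weights.

### 6.2. Lower bounds

**PROPOSITION 5.** *The following hold already for $r=3$, $\beta_{u,v}=1$ and $\kappa=O(n^2)$.*

1. *If $n$ observations can be processed with accuracy $\varepsilon=n^{-15}/4$ in total time $O(n^a)$, then the 4-cliques of an $n$-vertex graph can be counted in time $O(n^a)+n^{\omega+o(1)}$.*
2. *Suppose that, after polynomial preprocessing, observations arriving one at a time can be processed with accuracy $\varepsilon=1/2$ in time $O(n^{2-\eta})$ each, for some $\eta>0$. Then the online matrix-vector conjecture of (Henzinger et al., 2015) is false.*

The proof is given in appendix D.2.

Theorem 3 performs the first task in time $n^{\omega(2)+o(1)}$. A smaller exponent would therefore improve the 4-clique bound of Eisenbrand and Grandoni (2004). The second statement indicates that our subquadratic bound depends on receiving the observations together.

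## 7. Conclusions and future work

We have shown that Bayesian model averaging over TANs does not require a separate elimination for each observation. On large test sets the exponent of exact averaging approaches $2$, and that of averaging to fixed accuracy approaches $3/2$. The approximate algorithm needs only short numbers, however ill-conditioned the original matrix is.

Three questions remain. The first is whether $3/2$ can be lowered towards the linear cost of a single TAN. The second is whether randomness can be avoided. The third is whether the approximate bound extends to asymmetric priors over directed trees.

# Appendix

## A. Preliminaries

### A.1. Rectangular matrix multiplication

The function $\omega(k)$ is convex, and $\varphi(k)$ is nonincreasing with limit $1$ (Lotti and Romani, 1983). Also $\omega(k)\ge\max\{2,k+1\}$.

For fixed $k$ and $\eta$, the bound $O(n^{\omega(k)+\eta})$ is attained by applying a fixed rational bilinear algorithm recursively. Clearing its denominators adds only $O(\log n)$ bits. The same bound therefore holds in bit operations, up to $\widetilde O(1)$ factors, for integers of $\widetilde O(1)$ bits.

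Testing an $s\times s$ matrix for singularity, inverting it and finding its determinant take $O(s^{\omega+\eta})$ arithmetic operations (Bunch and Hopcroft, 1974).

### A.2. Grounded Laplacians

We call a symmetric matrix *grounded* if its off-diagonal entries are nonpositive and its row sums are at least $1$. Such a matrix satisfies $A\succeq I$. We write $A[R]$ for a principal submatrix, and
$$A/R=A[R^c]-A[R^c,R]\,A[R]^{-1}A[R,R^c]$$
for the Schur complement left after eliminating $R$.

Eliminating one index $z$ subtracts $A_{uz}A_{zv}/A_{zz}\ge0$ from entry $(u,v)$. It adds to each remaining row sum a nonnegative multiple of the row sum of $z$. Hence $A/R$ is grounded, as is $A[R]$, and
$$(A/R')_{uv}\le(A/R)_{uv}\qquad\text{for }R\subseteq R'\text{ and }u,v\notin R'.\tag{2}$$

We use two algorithms for a grounded matrix $B$ with $m$ nonzero entries. When the inputs are fixed point numbers of $\widetilde O(1)$ bits, each takes $\widetilde O(m)$ bit operations, with polylogarithmic dependence on the inverse failure probability.

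- **Solver** (Spielman and Teng, 2014; see Kelner et al., 2013, for finite precision). Given $f$, it finds $y$ with $\|y-B^{-1}f\|_B\le\zeta\|B^{-1}f\|_B$, where $\|y\|_B^2=y^TBy$. The dependence on $1/\zeta$ is polylogarithmic.
- **Resistance embedding** (Spielman and Srivastava, 2011). It finds vectors $z_i$ of dimension $\widetilde O(1)$ such that $\|z_i-z_j\|^2$ is within a factor $2$ of $(e_i-e_j)^TB^{-1}(e_i-e_j)$ for all $i,j$. These quantities are at least $2/\|B\|$ when $i\ne j$, so coordinates of $\widetilde O(1)$ bits suffice.

### A.3. Two useful results about sampling

Let $y_e\in\mathbb R^d$ satisfy $\sum_e y_ey_e^T\preceq I$. Let $p_e\ge\|y_e\|^2/K$ be probabilities, where $K\ge1$. With probability $1-\delta$, the mean of $O(K\log(2d/\delta))$ independent samples $y_ey_e^T/p_e$ is within $1/4$ of $\sum_e y_ey_e^T$ in spectral norm. This is a case of the matrix Bernstein inequality (Tropp, 2012).

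If $E$ is symmetric and $\chi$ has independent uniform $\pm1$ entries, then $\chi^TE\chi$ has mean $\operatorname{tr}E$ and variance at most $2\|E\|_F^2$ (Hutchinson, 1990).

## B. Detailed development for exact probabilities

We prove Theorem 2 with the block Lanczos recurrence (Golub and Underwood, 1977). The use of random diagonal scaling in exact Krylov methods goes back to (Wiedemann, 1986) and (Eberly and Kaltofen, 1997).

### B.1. The recurrence

The matrix $Q(w^x)$ is positive definite. Pad it with an identity block to obtain a matrix $Q$ of order $d=ms\le2n$, where $m=\lceil(n-1)/s\rceil$.

Choose a diagonal matrix $D$ and a $d\times s$ matrix $X_0$, with independent uniform entries from $\{1,\dots,2Md^2\}$. Put $A=DQD$. For $j=0,\dots,m-1$ compute
$$\begin{aligned}
G_j&=X_j^TX_j,\qquad H_j=X_j^TAX_j,\qquad S_j=H_j-G_jS_{j-1}^{-1}G_j,\\
X_{j+1}&=AX_j-X_jG_j^{-1}H_j-X_{j-1}G_{j-1}^{-1}G_j.
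\end{aligned}\tag{3}$$
Terms containing the index $-1$ are omitted. The attempt fails if some $G_j$ is singular.

The blocks $X_j$ are mutually orthogonal. Indeed, assume this for $X_0,\dots,X_j$. For $i<j$, equation 3 gives
$$X_i^TAX_j=(AX_i)^TX_j=X_{i+1}^TX_j,$$
which is $G_j$ if $i=j-1$ and zero otherwise. Substitution in equation 3 now gives $X_i^TX_{j+1}=0$ for every $i\le j$.

Consequently, for $X=[X_0,\dots,X_{m-1}]$, the matrix $X^TX$ is block diagonal with blocks $G_j$. The matrix $X^TAX$ is block tridiagonal, with diagonal blocks $H_j$ and with $G_j$ in position $(j-1,j)$. Its block pivots are the $S_j$, which are positive definite as long as the attempt has not failed. A successful attempt therefore gives
$$Z(w^x)=\frac1{(\det D)^2}\prod_{j=0}^{m-1}\frac{\det S_j}{\det G_j}.\tag{4}$$

### B.2. The probability of failure

The columns of $X_j-A^jX_0$ lie in the span of the earlier blocks. So the attempt succeeds whenever
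$$\det[X_0,AX_0,\dots,A^{m-1}X_0]\ne0.$$
This determinant is a polynomial in the entries of $D$ and $X_0$, of degree at most $s\sum_{j<m}(2j+1)\le d^2$. We show that it is not the zero polynomial.

Some positive diagonal $D$ gives $DQD$ distinct eigenvalues. To see this, choose the first $d-1$ entries by induction and let the last tend to zero. The eigenvalues tend to $d-1$ distinct positive numbers and to $0$.

For such a $D$ there is a vector $z$ with $z,Az,\dots,A^{d-1}z$ independent. The choice $X_0=[z,A^mz,\dots,A^{(s-1)m}z]$ makes the determinant nonzero.

By the Schwartz–Zippel lemma, an attempt fails with probability at most $1/(2M)$. We run all observations together and restart if any fails. The expected number of runs is at most $2$.

### B.3. The cost

The diagonal of $Q$ takes $O(n^2)$ operations per observation, and its off-diagonal part comes from the selected family $w^x$. Hence each of the $O(n/s)$ steps obtains all products $AX_j$ from one round of width $s$.

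The rest of a step consists of $O(n/s)$ operations on $s\times s$ matrices per observation. Over all steps these cost $O(n^2s^{\omega-2+\eta})$. The constant $Z(\beta)$ is computed once by the same procedure. Lemma 1 and equation 1 complete the proof. □

## C. Detailed development for probabilities to a given accuracy

First round each $\beta_{u,v}$ and each table entry $\beta_{u,v}h^c_{u,v}(i,j)$ to a short floating point number, with relative error at most $\varepsilon/(100n)$. Since $Z$ has degree $n-1$ and nonnegative coefficients, $\log(Z(w^x)/Z(\beta))$ changes by at most $\varepsilon/25$.

After doubling $\kappa$, every weighting $w$ that we need, namely $\beta$ and the $w^x$, satisfies
$$\beta_{u,v}/\kappa\le w_{u,v}\le\kappa\beta_{u,v}.$$

### C.1. Reducing the range of the weights

Contracting heavy edges and deleting light ones along a maximum spanning tree is a standard device (see Benczúr and Karger, 2015). We need a version that preserves both the determinant and the selected form.

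#### C.1.1. *Windows*

Let $\Lambda$ be the least power of two with $\Lambda\ge100n^2\kappa/\varepsilon$. Let $\mathcal T$ be a maximum spanning tree for $\beta$. For $u\ne v$, define $\ell(u,v)$ as the floor of $\log_\Lambda$ of the least $\beta$-weight on the path from $u$ to $v$ in $\mathcal T$. Put $\ell(u,u)=\infty$. The maximality of $\mathcal T$ gives
$$\beta_{u,v}<\Lambda^{\ell(u,v)+1}.$$

For an integer $t$, the *cluster* $[u]_t=\{v:\ell(u,v)\ge t+2\}$ is a subtree of $\mathcal T$. The clusters partition $V$. Let $D_t$ be the diagonal matrix of their sizes.

The *window* $t$ is a multigraph on these clusters. For each pair with $|\ell(u,v)-t|\le1$, it has an edge between $[u]_t$ and $[v]_t$ of integer weight
$$\lfloor\Lambda^{1-t}w_{u,v}\rfloor\le\kappa\Lambda^3.\tag{5}$$
Let $L_t(w)$ be its Laplacian, and define
$$\Delta_t(w)=\log\frac{\det(L(w)+\Lambda^tI)}{\det(L(w)+\Lambda^{t+1}I)},\qquad 
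\widetilde\Delta_t(w)=\log\frac{\det(L_t(w)+\Lambda D_t)}{\det(L_t(w)+\Lambda^2D_t)}.$$

As $\mu\to0$ we have $\det(L(w)+\mu I)\sim n\mu Z(w)$. As $\mu\to\infty$ we have $\det(L(w)+\mu I)\sim\mu^n$. Telescoping gives
$$\log\frac{Z(w)}{Z(\beta)}=\sum_{t\in\mathbb Z}\big(\Delta_t(w)-\Delta_t(\beta)\big).\tag{6}$$

**LEMMA 2.** $\ \sum_t|\Delta_t(w)-\widetilde\Delta_t(w)|\le7n^2\kappa/\Lambda$.

*Proof.* We pass from $\Delta_t$ to $\widetilde\Delta_t$ in two steps.

*Contracting the clusters.* Regard $w$ as conductances, and join every vertex to a ground by conductance $\mu$. The derivative of $\log\det(L(w)+\mu I)$ with respect to $\mu$ is the sum, over $v\in V$, of the effective resistance from $v$ to the ground. After contraction, $\mu I$ becomes $\mu D_t$, and the derivative is the same sum with $[v]_t$ in place of $v$.

Contraction cannot increase a resistance. It decreases it by at most
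$$\sum_{e\in\mathcal T,\ \ell(e)\ge t+2}1/w_e.$$
Indeed, the unit electrical flow in the contracted network is acyclic, so it is a convex combination of simple paths. Complete each path inside the clusters along $\mathcal T$. This gives a unit flow in the original network that carries at most one unit on each added edge. The bound follows because effective resistance is the least energy of a unit flow.

Integrating over $\Lambda^t\le\mu\le\Lambda^{t+1}$ and summing over $t$, the total change is at most
$$n\sum_{e\in\mathcal T}\frac{\kappa}{\beta_e}\sum_{t\le\ell(e)-2}\Lambda^{t+1}\le\frac{2n^2\kappa}{\Lambda}.$$

*Lowering the weights.* Both contracted matrices are at least $\Lambda^tI$, whatever the nonnegative edge weights. The derivative of either log-determinant with respect to an edge weight therefore lies in $[0,2\Lambda^{-t}]$. So lowering a weight by $a$ changes their difference by at most $2a\Lambda^{-t}$.

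Delete the pair $u,v$ when $t\ge\ell(u,v)+2$. Since $w_{u,v}\le\kappa\Lambda^{\ell(u,v)+1}$, this costs at most $4\kappa/\Lambda$ over all such $t$. For the three values with $|t-\ell(u,v)|\le1$, round its weight down to a multiple of $\Lambda^{t-1}$. This costs at most $6/\Lambda$. The sum over all pairs is at most $5n^2\kappa/\Lambda$.

Multiplying both resulting matrices by $\Lambda^{1-t}$ leaves their determinant quotient unchanged and gives $\widetilde\Delta_t$. □

#### C.1.2. *Keeping the selected form*

An attribute may take part in many windows, so we cannot afford an index for each attribute in each window. We use a centroid decomposition instead.

Take $\mathcal T$ as the first *piece*. In each piece choose a *centre* whose removal leaves components of at most half the size. These components are the next pieces. Each attribute lies in at most $1+\log_2n$ pieces.

For $u\ne v$, let $p(u,v)$ be the centre of the smallest piece containing both. It lies on their path in $\mathcal T$, so with $p=p(u,v)$ we have
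$$\ell(u,v)=\min\{\ell(u,p),\ell(v,p)\}.$$

A *port* is a triple $a=(u,p,t)$ such that $u\ne p$ lies in the piece with centre $p$ and $|\ell(u,p)-t|\le1$. It is attached to the attribute $u$. There are $O(n\log n)$ ports. Define two vertices of window $t$ by $\pi(a)=[u]_t$ and $\pi'(a)=[p]_t$.

Consider the edge of a pair $u,v$ in window $t$, and let $p=p(u,v)$. Name the endpoints so that $\ell(u,p)=\ell(u,v)$. Then $a=(u,p,t)$ is a port and $\ell(v,p)\ge t-1$. There are two cases.

1. If $\ell(v,p)\le t+1$, then $b=(v,p,t)$ is a port and the edge joins $\pi(a)$ to $\pi(b)$. Record its weight as $W_x(a,b)=W_x(b,a)$.
2. If $\ell(v,p)\ge t+2$, then $[v]_t=[p]_t$ and the edge joins $\pi(a)$ to $\pi'(a)$. Record its weight as $W'_x(a,v)$.

All other entries of $W_x$ and $W'_x$ are zero. The cases depend only on $\beta$, and the weight in equation 5 depends on $x$ only through $x_u$ and $x_v$. Hence both families are selected.

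The tree, the levels, the ports, the names and sizes of their clusters, and the two underlying matrices can all be tabulated in $\widetilde O(r^2n^2)$ bit operations.

Take the disjoint union of the windows, keeping only the vertices in the images of $\pi$ and $\pi'$. It has $d=O(n\log n)$ vertices. Let $\mathbf L=\mathbf L(w)$ be its Laplacian and $\mathbf D$ its matrix of cluster sizes. Put
$$A_\mu=\mathbf L+\mu\mathbf D,\qquad \Phi(w)=\log\det A_\Lambda-\log\det A_{\Lambda^2}.$$
Each discarded vertex is isolated, and contributes $-\log\Lambda$ to $\widetilde\Delta_t$ for every $w$. Equation 6 and Lemma 2 therefore give
$$\left|\log\frac{Z(w)}{Z(\beta)}-\big(\Phi(w)-\Phi(\beta)\big)\right|\le0.14\,\varepsilon.\tag{7}$$

Two rounds give the row sums of $W_x$ and $W'_x$. The latter merge the edges of case 2 into one explicit edge per port. The edges of case 1 have Laplacian $\Pi^T(\operatorname{diag}(W_x\mathbf1)-W_x)\Pi$, where $(\Pi y)(a)=y(\pi(a))$.

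Thus $q$ exact products with $A_\mu$, for every observation, cost one round of width $q$ and $\widetilde O(nq)$ other operations per observation.

Below, a task is called *affordable* if it takes $\widetilde O(1)$ rounds of width $q$ on numbers of $\widetilde O(1)$ bits, and $\widetilde O(nq)$ other bit operations per observation. Recall that $q\ge\sqrt n$.

### C.2. Finding sparse preconditioners

We follow the halving scheme of (Kapralov et al., 2014), and implement its sampling step with rounds.

**LEMMA 3.** *For $\mu\in\{\Lambda,\Lambda^2\}$, it is affordable to find, with high probability, a grounded matrix $B_\mu$ with $\widetilde O(n)$ nonzero entries such that $\frac12A_\mu\preceq B_\mu\preceq\frac32A_\mu$.*

*Proof.* Equation 5 gives $\|\mathbf L\|\le3n^2\kappa\Lambda^3$. If $\mu$ is the least power of two above this bound, $B_\mu=\mu\mathbf D$ has the required property. We halve $\mu$ until it reaches $\Lambda$, which takes $\widetilde O(1)$ steps.

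Given $B_{2\mu}$, we have $\frac12A_\mu\preceq B_{2\mu}\preceq3A_\mu$. Compute its resistance embedding $z$. Give an edge $e=ij$ of weight $g_e$ the score $g_e\|z_i-z_j\|^2$. This is within a constant factor of $\|y_e\|^2$, where
$$y_e=\sqrt{g_e}\,A_\mu^{-1/2}(e_i-e_j).$$
We have $\sum_ey_ey_e^T\preceq I$, and so $\sum_e\|y_e\|^2\le d$.

By appendix A.3, sampling $\widetilde O(d)$ edges in proportion to their scores and reweighting them gives a Laplacian $H$ with $\frac34A_\mu\preceq H+\mu\mathbf D\preceq\frac54A_\mu$. If all scores vanish, take $H=0$. Rounding the edge weights of $H$ down by at most a tenth gives $B_\mu=H+\mu\mathbf D$ with short entries.

It remains to sample without listing the edges. The merged edges of case 2 are explicit. For case 1, split the ports into $\widetilde O(\sqrt n)$ groups of size $O(\sqrt n)$. Write $z_a$ for $z_{\pi(a)}$. The total score between a port $a$ and a group $J$ is
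$$\|z_a\|^2\sum_{b\in J}W_x(a,b)-2z_a^T\sum_{b\in J}W_x(a,b)z_b+\sum_{b\in J}W_x(a,b)\|z_b\|^2 .$$
All these totals follow from $\widetilde O(\sqrt n)$ products with $W_x$. They are computed exactly in fixed point, so the subtraction loses nothing. Each edge of case 1 is counted twice, so we also double the scores of the explicit edges.

To draw an edge, choose an explicit edge or a pair $(a,J)$ by binary search in the cumulative totals. In the second case, scan $J$ to choose $b$. All draws together cost $\widetilde O(n^{3/2})$ per observation. □

### C.3. Multiplying by Schur complements

Let $A$ be $A_\Lambda$ or $A_{\Lambda^2}$, and let $B$ be its preconditioner. The matrix $A$ is grounded, and $\|A\|\le(n\kappa/\varepsilon)^{O(1)}$.

**LEMMA 4.** *For each observation, let $\widetilde O(q)$ pairs $(R,y)$ be given, where $y$ has fixed point entries of $\widetilde O(1)$ bits. It is affordable to compute, with high probability, all vectors $(A/R)y$ to any prescribed absolute error $(\varepsilon/n)^{O(1)}$.*

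*Proof.* Each pair needs two products with $A$ and the solution of one system $A[R]v=f$. Starting from $v=0$, repeat
$$v\leftarrow v+\tfrac12B[R]^{-1}(f-A[R]v).$$
The eigenvalues of $B[R]^{-1}A[R]$ lie in $[2/3,2]$. An exact step therefore multiplies the error, in the norm of $A[R]$, by at most $2/3$.

Apply $B[R]^{-1}$ with the solver of appendix A.2 and $\zeta=1/100$. Since $A[R]\preceq2B[R]$, this adds at most $\zeta$ times the current error. The contraction factor stays below $0.7$.

Round each iterate to fixed point. The rounding errors accumulate as a geometric series, so $\widetilde O(1)$ steps and $\widetilde O(1)$ bits suffice.

For each pair, a step uses one product with $A$ and $\widetilde O(n)$ other operations. The product with $A[R]$ is obtained by padding with zeros, so pairs with different sets $R$ can share a round. □

### C.4. Estimating the determinant

Liu et al. (2025) estimate determinants by removing almost uncorrelated sets of edges, using one random vector for each set. We apply their idea to strongly diagonally dominant sets of vertices, found by sampling and filtering as in (Kyng et al., 2016). Inequality 2 allows us to find many of these sets in the same rounds.

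**LEMMA 5.** *It is affordable to estimate $\log\det A$ with additive error at most $\varepsilon$, with probability at least $0.9$.*

*Proof.* We make the total failure probability of Lemmas 3 and 4 smaller than $0.01$. We may then analyse the process in which any failed call is replaced by a correct answer.

If $q=n$, compute all $d$ pivots $(A/\{1,\dots,i-1\})_{ii}$ at once by Lemma 4. They are at least $1$, and their product is $\det A$, so the claim follows.

Otherwise put
$$\theta=\frac{\varepsilon}{50\sqrt d},\qquad b=\lceil\log_2d\rceil,\qquad k=\lceil16b/\theta\rceil=\widetilde O(q).$$
Give the vertices distinct $b$-bit names. All products and logarithms below are computed with absolute error at most $\theta/(10d)$ in each entry.

*Choosing the sets.* We work in phases. Let $R$ be the set eliminated before the current phase. Give every other vertex an independent uniform label in $\{1,\dots,2k\}$, and let $J_i$ be the set with label $i$. For $i\le k$ and $v\in J_i$, put
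$$Y'=A/(R\cup J_1\cup\dots\cup J_{i-1}),\qquad o'_v=\sum_{u\in J_i\setminus\{v\}}|Y'_{uv}|,\qquad \rho'_v=(Y'\mathbf1_{J_i})_v.$$
Then $\rho'_v=Y'_{vv}-o'_v\ge1$, because $Y'$ is grounded.

For each bit position and each bit value, multiply $Y'$ by the indicator of the vertices of $J_i$ having that value in that position. Let $\tilde o_v$ be the sum of the absolute values of entry $v$ in the $b$ products whose bit value differs from that of $v$. Every other vertex of $J_i$ is counted between $1$ and $b$ times, so
$$o'_v\le\tilde o_v\le b\,o'_v.$$

Put $v$ in $F_i$ if the computed values satisfy $\tilde o_v\le\frac34\theta\rho'_v$. Taking the numerical error and $\rho'_v\ge1$ into account, we have two implications.

- If $v\in F_i$, then $o'_v\le\theta Y'_{vv}$.
- If $o'_v\le4Y'_{vv}/k$, then $\tilde o_v\le\theta Y'_{vv}/4\le\theta\rho'_v/2$, and so $v\in F_i$.

The phase eliminates $F_1,\dots,F_k$, in this order. Its $O(kb)$ products depend only on $R$ and the labels, so one application of Lemma 4 computes them all.

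*The number of phases.* Condition on the set of vertices with label at least $i$, and on $v$ having label $i\le k$. This fixes $Y'$. Each other vertex of that set has label $i$ with probability $1/(2k-i+1)\le1/k$. Diagonal dominance gives $\mathbb E\,o'_v\le Y'_{vv}/k$, so by Markov's inequality $v\in F_i$ with probability at least $3/4$.

Each vertex therefore survives a phase with probability at most $5/8$. We run $\lceil3\log(100d)\rceil$ phases. With probability at least $0.99$ no vertex remains; otherwise we return an arbitrary value.

*The pivot blocks.* Consider a nonempty set $F=F_i$ and its actual Schur complement
$$Y=A/(R\cup F_1\cup\dots\cup F_{i-1}).$$
Block elimination shows that $\det A$ is the product of the numbers $\det Y[F]$ over all sets of all phases.

For $v\in F$, put $\rho_v=(Y\mathbf1_F)_v\ge1$ and $o_v=Y_{vv}-\rho_v$. The set eliminated in $Y$ is contained in the set eliminated in $Y'$. Inequality 2 therefore gives
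$$o_v\le o'_v\le\theta Y'_{vv}\le\theta Y_{vv}.$$
The matrix $Y[F]-\operatorname{diag}(\rho)$ is a Laplacian with degrees $o_v\le\theta\rho_v/(1-\theta)$. Hence
$$\operatorname{diag}(\rho)\preceq Y[F]\preceq\Big(1+\frac{2\theta}{1-\theta}\Big)\operatorname{diag}(\rho).$$

From the computed $\rho_v$, choose short positive numbers $g_v$ with $|g_v^2\rho_v-1|\le\theta/2$. Put $G=\operatorname{diag}(g)$ and $E=GY[F]G-I$. Then $\|E\|\le3\theta$. Since $|\log(1+a)-a|\le a^2$ for $|a|\le1/2$,
$$\Big|\log\det Y[F]+2\sum_{v\in F}\log g_v-\operatorname{tr}E\Big|\le9\theta^2|F|.$$

*The estimate.* Once all sets and all $g_v$ are fixed, draw an independent sign vector $\chi$ for each set. Return the sum, over the sets, of
$$\chi^TE\chi-2\sum_{v\in F}\log g_v.$$
There are $\widetilde O(q)$ sets, so the values $\rho_v$ and the quadratic forms take two more applications of Lemma 4.

The bias is at most $9\theta^2d\le0.004\,\varepsilon$, and the numerical error is at most $\theta$. By appendix A.3 the variance is at most $18\theta^2d=18\varepsilon^2/2500$. By Chebyshev's inequality, a deviation above $\varepsilon/2$ has probability less than $0.03$. The three failure probabilities add up to less than $0.1$. □

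### C.5. Putting the results together

Apply Lemma 5, with accuracy $\varepsilon/8$, to the two determinants in each $\Phi(w^x)$. Do the same for $\Phi(\beta)$, treating $\beta$ as a constant selected family. Repeat $O(\log(2M/\delta))$ times and take medians, so that all estimates succeed with probability at least $1-\delta$.

Compute the logarithm of the remaining factors of equation 1 with error at most $\varepsilon/10$. By equation 7, the total error is at most
$$\varepsilon/25+0.14\,\varepsilon+4\cdot\varepsilon/8+\varepsilon/10<\varepsilon.$$
Every step after the $\widetilde O(r^2n^2)$ preprocessing is affordable. Lemma 1, with $n'=O(n\log n)$, now gives Theorem 3. □

## D. Detailed development for the complexity comparison

### D.1. The cost per observation

Split the test set into batches of size $\Theta(n^\gamma)$.

In Theorem 2 take $s=\lceil n^\sigma\rceil$. The products have exponent $1-\sigma+\omega(\gamma+\sigma)-\gamma=1+\varphi(\gamma+\sigma)$ per observation. The other operations have exponent $2+\sigma(\omega-2)$. This proves part 1 of Corollary 4.

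Part 2 follows from Theorem 3 because $q\le n$. For part 3, split each product into $O(1/\varepsilon)$ products with $n^{\gamma+1/2}$ columns. In both cases the other operations are absorbed, since $\omega(k)\ge\max\{2,k+1\}$.

The limits follow from $\varphi(k)\to1$, taking $\sigma=0$ in part 1.

Suppose that $\omega>2$. Then $\varphi(1)=\omega-1$ exceeds the limit of $\varphi$, so convexity gives $\varphi(k)<\omega-1$ for every $k>1$. This puts the second exponent below $\omega$. The choice $\sigma=\max\{0,1-\gamma/2\}$ does the same for the first.

Finally, $\varphi(\gamma+1/2)\le\omega-1$ when $\gamma\ge1/2$. □

### D.2. The lower bounds

Let $H$ be a graph on $V$ with adjacency matrix $(a_{u,v})$, and let $0<\tau\le1$. Give each attribute the values $0,1,2$, and put
$$(p_0,p_1,p_2)=\frac{(1,1,2n)}{2n+2},\qquad(\psi_0,\psi_1,\psi_2)=\Big(0,1,-\frac1{2n}\Big).$$
Take $\beta_{u,v}=1$ and, for each of two classes,
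$$N'_{u,v,C}(i,j,c)=p_ip_j\,(1+\tau n\,a_{u,v}\psi_i\psi_j).$$
The marginals are consistent because $\sum_ip_i\psi_i=0$. The last factor is at least $1/2$, so the counts are positive and $\kappa=O(n^2)$.

Let $x\in\{0,1\}^n$ be the indicator of a set $X$. Let $L_X$ be the Laplacian of $H[X]$, padded with zeros. On the vectors orthogonal to $\mathbf1$, the matrix $L(w^x)$ acts as $n(I+\tau L_X)$. Hence
$$\frac{Z(w^x)}{Z(\beta)}=\det(I+\tau L_X).\tag{8}$$
The other factors of equation 1 are known.

*Part 1.* Take $\tau=n^{-5}$. The eigenvalues of $L_X$ lie in $[0,n]$, so
$$\Big|\log\det(I+\tau L_X)-\tau\operatorname{tr}L_X+\frac{\tau^2}2\operatorname{tr}L_X^2-\frac{\tau^3}3\operatorname{tr}L_X^3\Big|\le\frac{\tau^4n^5}4=\frac{\tau^3}4 .$$
If $H[X]$ has degrees $d_v$ and $t_X$ triangles, the three traces are
$$\sum_v d_v,\qquad\sum_v(d_v^2+d_v),\qquad\sum_v(d_v^3+3d_v^2)-6t_X.$$
Given the degrees, accuracy $\varepsilon=\tau^3/4$ determines $t_X$ to within $1/4$, and hence exactly.

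Use the $n$ neighbourhoods of $H$ as the sets $X$. The required degrees are entries of the square of the adjacency matrix. The sum of the $t_X$ is four times the number of 4-cliques.

*Part 2.* Take $\tau=1$. The quotient in equation 8 is $1$ if $H[X]$ has no edge, and at least $1+\operatorname{tr}L_X\ge3$ otherwise. Since $\log3>1$, accuracy $1/2$ distinguishes the two cases.

If $H$ is the bipartite graph of a Boolean matrix $B$, this decides whether $y^TBz=0$ for given Boolean vectors $y$ and $z$. Henzinger et al. (2015) prove that their conjecture excludes answering $n$ such queries online in total time $O(n^{3-\eta})$, for any $\eta>0$. This holds even with polynomial preprocessing and error probability $1/3$. □

## References

Benczúr, A. and Karger, D. (2015). Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.*, 44(2).

Bunch, J. and Hopcroft, J. (1974). Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28.

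Cerquides, J. and López de Màntaras, R. (2005). TAN classifiers based on decomposable distributions. *Machine Learning*, 59(3).

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14.

Durfee, D., Peebles, J., Peng, R., and Rao, A. (2017). Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. In *FOCS*.

Eberly, W. and Kaltofen, E. (1997). On randomized Lanczos algorithms. In *ISSAC*.

Eisenbrand, F. and Grandoni, F. (2004). On the complexity of fixed parameter clique and dominating set. *Theoretical Computer Science*, 326.

Fomin, S., Grigoriev, D., and Koshevoy, G. (2016). Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16.

Friedman, N., Geiger, D., and Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29.

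Golub, G. and Underwood, R. (1977). The block Lanczos method for computing eigenvalues. In *Mathematical Software III*.

Grassmann, W., Taksar, M., and Heyman, D. (1985). Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33(5).

Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*.

Hutchinson, M. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 19(2).

Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. In *FOCS*.

Kelner, J., Orecchia, L., Sidford, A., and Zhu, Z. A. (2013). A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*.

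Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. (2016). Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

Le Gall, F. and Urrutia, F. (2018). Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In *SODA*.

Li, R.-H. and Yang, Y. (2026). An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574.

Liu, Y. P., Peng, R., and Yang, J. (2025). Approximate spanning tree counting from uncorrelated edge sets. arXiv:2505.14666.

Lotti, G. and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23.

Meila, M. and Jaakkola, T. (2000). Tractable Bayesian learning of tree belief networks. In *UAI*.

Spielman, D. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*, 40(6).

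Spielman, D. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35(3).

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wiedemann, D. (1986). Solving sparse linear equations over finite fields. *IEEE Transactions on Information Theory*, 32(1).
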